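\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\ind}{\mathbf 1}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title[$U$-Statistics Indexed by a Random Walk]{A Converse to the Stable Limit Theorem for $U$-Statistic Processes Indexed by a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $U_n$ be the $U$-statistic of order $m$ formed from the values of an iid scenery along a random walk on $\Z$. The walk is either transient, or it is irreducible, strongly aperiodic and normally attracted to a symmetric Cauchy law or to a centered stable law of index $\alpha\in(1,2]$. We normalize $U_n$ as if its first projection were attracted to a $\beta$-stable law, $1<\beta\le2$. For $m=2$ and an arbitrary measurable symmetric kernel, we give explicit necessary and sufficient conditions for the functional limit theorem which Franke, P\`ene and Wendler proved under moment assumptions. We also show that this theorem holds if and only if the normalized $U_n$ converges in distribution to some law with tails $o(t^{-2\beta/(1+\beta)})$, and that $o$ cannot be replaced by $O$. This equivalence and a variational form of the criterion extend to every $m\ge3$, under a tail bound for the kernel on the diagonals which is weaker than integrability.
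\end{abstract}

\maketitle

\section{Introduction}

A random walk in random scenery is the process $\sum_{i\le n}\xi_{S_i}$, where $(S_n)_{n\ge0}$ is a random walk on $\Z$ started at $0$ and $(\xi_x)_{x\in\Z}$ is an iid family independent of the walk. Suppose that the steps and the scenery are attracted to stable laws with indices $\alpha$ and $\beta$. For $\alpha>1$, Kesten and Spitzer \cite{KS} identified the scaling limit $(\Delta_t)_{t\ge0}$ as the integral of a local time against a $\beta$-stable noise. For transient walks and for $\alpha=1$, the limit is a L\'evy process, see \cite{KS,Bol,DU,CGP}.

In this paper the scenery takes values in any measurable space $\X$, with marginal law $\mu$. For $m\ge2$ and a measurable symmetric kernel $h:\X^m\to\R$, we consider
\[
U_n=U_n(h):=\sum_{1\le i_1<\dots<i_m\le n}h(\xi_{S_{i_1}},\dots,\xi_{S_{i_m}}).
\]
An integrable kernel has a Hoeffding decomposition \cite{Hoe}
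\[
h(y)=\sum_{I\subset[m]}h_{|I|}(y_I),\qquad [m]:=\{1,\dots,m\},\quad y_I:=(y_i)_{i\in I}.
\]
Here $h_k$ is symmetric and \emph{canonical}, meaning that its integral in each variable vanishes. If $h_0=0$, the terms $h_1$ contribute a multiple of a random walk in random scenery, and the problem is to decide when this linear part dominates.

For $m=2$ and kernels with enough moments, functional limit theorems are due to Cabus and Guillotin-Plantard \cite{CG} and Guillotin-Plantard and Ladret \cite{GL}. Franke, P\`ene and Wendler \cite{FPW} obtained a Kesten--Spitzer type limit for $m=2$ under three assumptions: $h_1(\xi_1)$ is normally attracted to a $\beta$-stable law with $1<\beta\le2$, the variable $h(\xi_1,\xi_1)$ is integrable, and the centered variable $h(\xi_1,\xi_2)$ has a moment of order strictly greater than
\[
\eta:=\frac{2\beta}{1+\beta}.
\]
Their proof builds on the truncation used by Heinrich and Wolf \cite{HW} for independent observations; see also \cite{KB}. In \cite{FPW2} the same authors gave sufficient conditions for limits of another kind, driven by a L\'evy sheet.

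We determine exactly when the conclusion of \cite{FPW} holds. For $m=2$ nothing is assumed about the kernel, and the answer consists of three explicit conditions. They can hold when $h$ is not integrable, and they can give a nonzero limit when $h_1=0$. We also show that the moment assumption can be moved from the kernel to the limit. If the normalized $U_n$ converges in distribution to any law with tails $o(t^{-\eta})$, then the process is asymptotically linear and converges to a limit of Kesten--Spitzer type. This holds for kernels of every order, provided that for $m\ge3$ the kernel is not too large on the diagonals. Slowly varying factors in the normalization are allowed.

The main tool is a two-sided estimate of $E\min(1,Q^2)$ for weighted $U$-statistics $Q$ with arbitrary signed kernels. It starts from a decomposition of nonnegative kernels, which relies on the second moment bound of Lata{\l}a and Zinn \cite[Lemma 1]{LZ} and is related to the work of Zhang \cite{Zha} and Rzeszut \cite{Rze}. Our condition (B) below has the same form as the conditions for strong laws and random series in \cite{LZ}. Symmetrization was used by Gin\'e and Zinn \cite{GZ} to prove a converse to the limit theorem for canonical $U$-statistics of independent observations. Given the two-sided estimate, a comparison of two scales removes the nonlinear terms, and stopping the walk at a geometric time identifies the linear term.

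\section{Main Results}

Throughout, the walk belongs to one of the following three classes. In each case we fix the order $\ell_n$ of the occupation times and an exponent $\rho$.
\begin{itemize}
\item The walk is transient. We put $\ell_n=1$ and $\rho=1$.
\item ($\alpha=1$) The walk is irreducible and strongly aperiodic, and $S_n/n$ converges to the law with characteristic function $e^{-\sigma_0|u|}$, $\sigma_0>0$. We put $\ell_n=\max(1,\log n)$ and $\rho=1$.
\item ($1<\alpha\le2$) The walk is irreducible and strongly aperiodic, and $n^{-1/\alpha}S_n$ converges to a nondegenerate $\alpha$-stable law. We put $\ell_n=n^{1-1/\alpha}$ and $\rho=1/\alpha$.
\end{itemize}
The walks in the last two classes are recurrent. Fix $1<\beta\le2$ and a positive sequence $(a_r)$ which is regularly varying of index $1/\beta$, and set
\[
r_n:=\fl{n/\ell_n},\qquad \gamma_r:=r^{m-1}a_r,\qquad \nu_n:=\ell_n^m\gamma_{r_n}\sim n^{m-1}\ell_na_{r_n}.
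\]
For $m=2$ and $a_r=r^{1/\beta}$, this is the normalization of \cite{FPW}. Note that $1<\eta<\beta$.

Let $p$ be the probability that the walk never returns to $0$. For a transient walk, let $W$ have the law $P(W=0)=1-p$, $P(W=k)=p^2(1-p)^{k-1}$ for $k\ge1$. For a recurrent walk, let $W=1$. Put $b:=(EW^\beta)^{1/\beta}$, and let $W_1,W_2,\dots$ be independent copies of $W$, independent of the scenery. The letter $Z$ always denotes a centered $\beta$-stable variable, $Z=0$ being allowed.

We need three conditions. The first concerns the diagonals. For positive integers $\lambda_1,\dots,\lambda_q$ with sum $m$ and $q<m$, let $h^\lambda(y_1,\dots,y_q)$ be the value of $h$ when each $y_i$ is repeated $\lambda_i$ times. The condition is
\begin{equation}\tag{D}
p=1,\quad\text{or}\quad r^qP\big(|h^\lambda(\xi_1,\dots,\xi_q)|>\gamma_r\big)\to0\ \text{ for all such }\lambda .
\end{equation}
It holds if all $h^\lambda$ are integrable.

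A \emph{representation} of a symmetric function $f$ on $\X^m$ consists of symmetric measurable sets $B_k\subset\X^k$, $1\le k\le m$, a constant $\phi_0$ and symmetric canonical kernels $\phi_k\in L^2(\mu^k)$, $1\le k\le m$, such that
\[
f(y)=\sum_{I\subset[m]}\phi_{|I|}(y_I)\quad\text{whenever }y_I\notin B_{|I|}\text{ for all }I\neq\emptyset .
\]
We say that such a point $y$ \emph{avoids} the sets $B_k$. For $j\in\{0,2\}$, let
\[
K_{r,j}(f):=1\wedge\inf\Big\{\sum_{k=1}^mr^k\mu^k(B_k)+\sum_{k=j}^mr^{2m-k}\|\phi_k\|_2^2\Big\},\qquad K_r:=K_{r,0},
\]
where the infimum runs over all representations. Write $g^\oplus(y):=g(y_1)+\dots+g(y_m)$. The other two conditions concern a sequence of measurable functions $g_r:\X\to\R$:
\begin{gather}
K_r\big((h-g_r^\oplus)/\gamma_r\big)\to0,\tag{K}\\
\frac1{a_r}\sum_{i=1}^rW_i\,g_r(\xi_i)\Rightarrow bZ.\tag{L}
\end{gather}
Condition (K) does not involve the walk. Condition (L) is about sums of iid variables, so it is decided by the classical criteria \cite[Chapter XVII]{Fel}.

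\begin{theo}\label{theo1}
Let $h$ be measurable and symmetric. If $m\ge3$, assume \textup{(D)}. Then the following statements are equivalent.
\begin{itemize}
\item[(i)] $U_n/\nu_n$ converges in distribution to some $X$ with $t^\eta P(|X|>t)\to0$ as $t\to\infty$.
\item[(ii)] For some $Z$, and the process $\Delta$ associated with $Z$ below,
\begin{equation}\label{eq:flt}
\Big(\frac{U_{\fl{nt}}}{\nu_n}\Big)_{t\in[0,1]}\Rightarrow\Big(\frac{t^{m-1}}{(m-1)!}\,\Delta_t\Big)_{t\in[0,1]}\quad\text{in }(D[0,1],M_1).
\end{equation}
\item[(iii)] \textup{(D)} holds, and there are $Z$ and $(g_r)$ satisfying \textup{(K)} and \textup{(L)}.
\end{itemize}
In this case the law of $Z$ is the same in \textup{(ii)} and \textup{(iii)}, and every sequence $(g_r)$ which satisfies \textup{(K)} also satisfies \textup{(L)}.
\end{theo}

To define $\Delta$, let $Z_+$ and $Z_-$ be independent L\'evy processes distributed as $Z$ at time $1$. For a transient walk, $\Delta_t:=bZ_+(t)$. For $\alpha=1$, $\Delta_t:=\Gamma(\beta+1)^{1/\beta}(\pi\sigma_0)^{1/\beta-1}Z_+(t)$. For $\alpha>1$,
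\[
\Delta_t:=\int_0^\infty \mathcal L_t(x)\,dZ_+(x)+\int_0^\infty \mathcal L_t(-x)\,dZ_-(x),
\]
where $\mathcal L$ is the local time of the stable limit of the walk, independent of $Z_\pm$. If $\alpha>1$ or $\beta=2$, the limit is continuous, so \eqref{eq:flt} also holds for the $J_1$-topology and, after linear interpolation, in $C[0,1]$. The factor $t^{m-1}$ comes from the identity $U_k(g^\oplus)=\binom{k-1}{m-1}\sum_{i\le k}g(\xi_{S_i})$. It is omitted in the preprint statement of \cite[Theorem 1]{FPW}, which should be read with this factor.

For kernels of order two the criterion becomes explicit. Put
\begin{align*}
\X_r&:=\big\{y:\ rE\big[1\wedge h(y,\xi_1)^2/\gamma_r^2\big]\le1\big\},\\
\tilde h_r(y,z)&:=h(y,z)\,\ind\{|h(y,z)|\le\gamma_r,\ y\in\X_r,\ z\in\X_r\},\\
\tilde g_r(y)&:=E\tilde h_r(y,\xi_1)-\tfrac12E\tilde h_r(\xi_1,\xi_2).
\end{align*}

\begin{theo}\label{theo2}
Let $m=2$ and let $h$ be any measurable symmetric kernel. Then \eqref{eq:flt} holds for a given $Z$ if and only if the following three conditions hold.
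\begin{itemize}
\item[(D)] $p=1$, or $rP(|h(\xi_1,\xi_1)|>ra_r)\to0$.
\item[(B)] $rP(\xi_1\notin\X_r)+r^2E\big[\big(1\wedge h(\xi_1,\xi_2)^2/\gamma_r^2\big)\ind\{\xi_1,\xi_2\in\X_r\}\big]\to0$.
\item[(L)] $a_r^{-1}\sum_{i\le r}W_i\,\tilde g_r(\xi_i)\Rightarrow bZ$.
\end{itemize}
\end{theo}

For integrable kernels of any order we obtain a simple sufficient condition.

\begin{theo}\label{theo3}
Assume \textup{(D)}, $h\in L^1(\mu^m)$, $h_0=0$ and $a_r^{-1}\sum_{i\le r}h_1(\xi_i)\Rightarrow Z$. If
\begin{equation}\label{eq:tails}
r^kP\big(|h_k(\xi_1,\dots,\xi_k)|>r^{k-1}a_r\big)\to0\qquad\text{for }2\le k\le m,
\end{equation}
then \eqref{eq:flt} holds.
\end{theo}

For $m=2$ and $a_r=r^{1/\beta}$, condition \eqref{eq:tails} reads $P(|h_2|>t)=o(t^{-\eta})$. It follows from $E|h(\xi_1,\xi_2)|^\eta<\infty$. So Theorem \ref{theo3} contains \cite[Theorem 1]{FPW} together with the endpoint excluded there.

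In the following examples $m=2$, $a_r=r^{1/\beta}$, and $h$ is set to zero on the diagonal. The coordinates of $\xi_1$ are independent, $Y$ is nonzero, symmetric and $\beta$-stable, and $\varepsilon$ is a random sign. Primes refer to the second argument of $h$. The claims are checked at the end of Section 4.
\begin{itemize}
\item[(a)] Let $\beta<2$, $\xi_1=(Y,\varepsilon,G)$ with $G$ standard Cauchy, and $h=Y+Y'+\varepsilon G'+\varepsilon'G$. Then $E|h(y,\xi_1)|=\infty$ for every $y$, but \eqref{eq:flt} holds with $Z=Y$.
\item[(b)] Let $\beta<2$, $\xi_1=(Y,G)$ with $G$ standard exponential, and
\[
h=Y\big(1-e^{|Y|}\ind\{G'>|Y|\}\big)+Y'\big(1-e^{|Y'|}\ind\{G>|Y'|\}\big).
\]
Then $h$ is integrable and $h_0=h_1=0$, but \eqref{eq:flt} holds with $Z=Y$.
\item[(c)] Let the walk be transient, $\xi_1=(\varepsilon,G)$ with $G$ uniform on $[0,1]$, and $h=\varepsilon\varepsilon'|G-G'|^{-1/\eta}\ind\{G\ne G'\}$. Then $P(|h_2|>t)=O(t^{-\eta})$ and $U_n/\nu_n$ converges to a law with tails $O(t^{-\eta})$, but \eqref{eq:flt} fails. So $o$ cannot be replaced by $O$, either in (i) or in \eqref{eq:tails}.
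\end{itemize}
For $m\ge3$, (D) is an assumption, and we do not claim that it is necessary.

\section{Auxiliary Results}

Let $N_n(x):=\#\{1\le i\le n:S_i=x\}$ and $R_n:=\#\{S_1,\dots,S_n\}$. When $n$ and $r$ occur together, $r=r_n$. The sequence $(r_n)$ is regularly varying of index $\rho$. It takes every positive integer value, because $r_1=1$ and $r_{n+1}\le r_n+1$. Constants $C$ may change from line to line and never depend on $n$ or $r$. We write
\[
\Phi(Y):=E[1\wedge Y^2],\qquad\text{so that}\qquad \Phi(Y+Y')\le2\Phi(Y)+2\Phi(Y').
\]
A sequence $(Y_r)$ is tight if and only if $\lim_{t\to\infty}\limsup_r\Phi(Y_r/t)=0$.

\begin{prop}\label{p:walk}
\textup{(a)} For all integers $n,q\ge1$,
\[
r_n/C\le ER_n\le\|R_n\|_2\le Cr_n,\qquad \Big\|\sum_xN_n(x)^q\Big\|_2\le C_q\,n\ell_n^{q-1}.
\]
\textup{(b)} Let $p<1$, and let $\mathcal I$ be $[\ell_n,2\ell_n]$ or $[3\ell_n,4\ell_n]$. For large $n$, with probability at least $1/C$ there are at least $r_n/C$ sites $x$ with $N_n(x)\in\mathcal I$.
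\end{prop}

\begin{proof}
Let $G_n:=\sum_{i=0}^nP(S_i=0)$. In the transient case $G_n\to1/p$. In the recurrent cases, $n^{1/\alpha}P(S_n=0)$ has a positive limit by Gnedenko's local limit theorem. So $G_n/\ell_n$ always has a positive finite limit.

(a) Let $M_i:=\#\{i\le j\le n:S_j=S_i\}$. The Markov property gives $EM_i^k\le k!\,G_n^k$. Since $\sum_xN_n(x)^q\le q\sum_{i\le n}M_i^{q-1}$, the last bound follows from Minkowski's inequality. By Cauchy--Schwarz, $n^2\le ER_n\cdot E\sum_xN_n(x)^2$, which gives the lower bound for $ER_n$. Counting the visits to each site during the $n$ steps after its first visit gives $G_nER_n\le2n$. Finally,
\[
R_n^2\le2\sum_{i\le n}\ind\{S_i\notin\{S_1,\dots,S_{i-1}\}\}\,\#\{S_i,\dots,S_n\},
\]
so $ER_n^2\le2(ER_n)^2$.

(b) Decomposing at the first visit, we see that the expected number of such sites is at least
\[
ER_{\fl{n/2}}\min_{n/2\le j\le n}P(1+N_j(0)\in\mathcal I).
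\]
The minimum stays bounded away from zero. In the transient case this holds because $1+N_j(0)$ converges to a geometric variable with parameter $p<1$. In the recurrent cases, $N_j(0)/\ell_j$ converges by the Darling--Kac theorem \cite{DK} to a multiple of a Mittag-Leffler variable (exponential if $\alpha=1$), whose density is positive on $(0,\infty)$. Now apply the Paley--Zygmund inequality and $\|R_n\|_2\le Cr_n$.
\end{proof}

Next we decompose nonnegative kernels. Let $(\Omega,\pi)$ be a probability space, and let $z_{j,i}$, $j\in[k]$, $i\in[s]$, be independent with law $\pi$. For measurable $F:\Omega^k\to[0,\infty)$, put $\Sigma(F):=\sum_{i\in[s]^k}F(z_{1,i_1},\dots,z_{k,i_k})$.

\begin{prop}\label{p:cover}
Suppose that $\epsilon:=E[1\wedge\Sigma(F)]<2^{-k-3}$. Then there are measurable sets $B_I\subset\Omega^I$, $\emptyset\ne I\subset[k]$, such that $F\le1$ on $G:=\{z:z_I\notin B_I\text{ for all }I\}$ and
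\[
\sum_Is^{|I|}\pi^I(B_I)+s^k\int_GF\,d\pi^k\le C_k\,\epsilon .
\]
\end{prop}

\begin{proof}
For $H\ge0$ and $I\subset[k]$, let $H_I(z_I):=s^{k-|I|}\int H\,d\pi^{[k]\setminus I}$. Thus $s^{|I|}\int H_I\,d\pi^I=H_\emptyset=E\Sigma(H)$. Consider the functions $0\le H\le F$ such that $H_I\le1$ a.e.\ for all $I\subset[k]$, including $\emptyset$ and $[k]$. They form a closed bounded convex subset of $L^2$. By weak compactness, one of them maximizes $H_\emptyset$, and we fix it.

Sorting pairs of multi-indices by the set $I$ on which they agree, we get
\[
E\Sigma(H)^2\le\sum_Is^{|I|}\int H_I^2\,d\pi^I\le2^kH_\emptyset .
\]
We have $1\wedge x\ge x/L-(x/L)^2$ for $x\ge0$ and $L=2^{k+1}$. Hence $H_\emptyset\le2^{k+2}\epsilon<1/2$.

Let $B_I:=\{H_I>1/2\}$. Markov's inequality gives $s^{|I|}\pi^I(B_I)\le2H_\emptyset$. The function $H+\frac12s^{-k}(1\wedge(F-H))\ind_G$ still satisfies all constraints, because the added term leaves $H_I$ unchanged on $B_I$ and increases it by at most $1/2$ elsewhere. By maximality, $F=H\le1$ a.e.\ on $G$, and so $s^k\int_GF\,d\pi^k\le H_\emptyset$. It remains to add the exceptional null set to $B_{[k]}$.
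\end{proof}

We turn to weighted $U$-statistics, for which we also allow $m=1$. Let $V$ be a finite set, let $(\xi_x)_{x\in V}$ be iid with law $\mu$, and let $c=(c_I)$ be a nonnegative array indexed by the $m$-subsets of $V$. Put
\[
Q_c(f):=\sum_Ic_If(\xi_I),\qquad c_J:=\sum_{I\supset J}c_I\quad\text{for }|J|\le m .
\]
Call $c$ \emph{$(r,M)$-bounded} if $|V|\le Mr$ and $\sum_Ic_I^2\le Mr^m$. By Cauchy--Schwarz, this implies
\begin{equation}\label{eq:cJ}
\sum_{|J|=k}c_J^2\le Cr^{2m-k},\qquad 0\le k\le m.
\end{equation}
Call $c$ \emph{$(r,M)$-regular} if in addition there are disjoint sets $A_1,\dots,A_m\subset V$, each of size at least $r/M$, such that $c_I\ge1/M$ whenever $I$ has one point in each $A_i$.

Let $\xi'$ be an independent copy of $\xi$. For a function $Y$ of $(\xi,\xi')$, let $D_iY$ be $Y$ minus the value of $Y$ after exchanging $\xi_x$ and $\xi'_x$ for all $x\in A_i$. Then $\Phi(D_iY)\le4\Phi(Y)$.

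\begin{prop}\label{p:two}
The following bounds hold for every measurable symmetric $f:\X^m\to\R$, with $C$ depending only on $m$ and $M$.

\textup{(a)} If $0\le c^{(1)}\le\dots\le c^{(l)}$ entrywise and $c^{(l)}$ is $(r,M)$-bounded, then
\[
\Phi\big(\max_{i\le l}|Q_{c^{(i)}}(f)|\big)\le CK_r(f).
\]

\textup{(b)} If $c$ is $(r,M)$-regular, then $K_r(f)\le C\Phi(Q_c(f))$. If moreover $m\ge2$, then
\[
C^{-1}K_{r,2}(f)\le\Phi(D_1D_2Q_c(f))\le CK_{r,2}(f).
\]
\end{prop}

\begin{proof}
For a symmetric function $\phi$ of $k\ge1$ variables, let
\[
\phi^s(y,y'):=\sum_{L\subset[k]}(-1)^{|L|}\phi(y_{[k]\setminus L},y'_L),\qquad \phi^s_J:=\phi^s(\xi_J,\xi'_J).
\]
Exchanging $\xi_x$ and $\xi'_x$ changes the sign of $\phi^s_J$ if $x\in J$, and leaves it unchanged otherwise. So the joint law of the $\phi_J^s$ is preserved if we multiply them by $\varepsilon_J:=\prod_{x\in J}\varepsilon_x$, where the $\varepsilon_x$ are independent random signs. Bonami's inequality \cite{Bon} states that
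\[
E\Big(\sum_{|J|=k}v_J\varepsilon_J\Big)^4\le9^k\Big(\sum_Jv_J^2\Big)^2
\]
for real $v_J$. Together with the Paley--Zygmund inequality, it yields
\begin{equation}\label{eq:sq}
E\Big[1\wedge\sum_J(v_J\phi^s_J)^2\Big]\le C\,\Phi\Big(\sum_Jv_J\phi^s_J\Big).
\end{equation}
The same proof applies if $\phi$ depends on $J$.

\emph{Upper bounds.} We first show that, for canonical $\phi$ and $q\in\{2,4\}$,
\begin{equation}\label{eq:max}
E\max_{i\le l}\Big|\sum_{|J|=k}c^{(i)}_J\phi(\xi_J)\Big|^q\le C\,E\Big(\sum_J\big(c_J^{(l)}\phi^s_J\big)^2\Big)^{q/2}.
\end{equation}
Since $\phi(\xi_J)=E[\phi^s_J\mid\xi]$, Jensen's inequality lets us replace the sums on the left by $Y_i:=\sum_Jc_J^{(i)}\varepsilon_J\phi_J^s$. Put $v_i:=\sum_J(c_J^{(i)}\phi_J^s)^2$ and $Y_0=v_0=0$. By monotonicity of the arrays and Bonami's inequality,
\[
E[(Y_j-Y_i)^4\mid\xi,\xi']\le9^k(v_j-v_i)^2\qquad(i\le j).
\]
By the maximal inequality of M\'oricz \cite[Theorem 1]{Mor}, such increment bounds imply $E[\max_iY_i^4\mid\xi,\xi']\le Cv_l^2$, with $C$ independent of $l$. This proves \eqref{eq:max}.

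Now take any representation of $f$. Outside an event of probability at most $\sum_k(Mr)^k\mu^k(B_k)$, we have $\xi_J\notin B_{|J|}$ for all $J$, and then
\[
Q_{c^{(i)}}(f)=\sum_{k=0}^m\sum_{|J|=k}c^{(i)}_J\phi_k(\xi_J)\quad\text{for all }i.
\]
So (a) follows from \eqref{eq:cJ} and \eqref{eq:max} with $q=2$. The upper bound in (b) follows in the same way, because $D_1D_2$ annihilates the terms with $k\le1$.

\emph{Lower bounds.} Let $j=0$ and $\epsilon:=\Phi(Q_c(f))$, or let $j=2$ and $\epsilon:=\Phi(D_1D_2Q_c(f))$. Since $K_{r,j}\le1$, we may assume that $\epsilon$ is smaller than a constant depending on $m$ and $M$.

By downward induction on $k$, we construct symmetric sets $B_1,\dots,B_m$, symmetric canonical kernels $\phi_{k+1},\dots,\phi_m$ and a measurable symmetric $f_k:\X^k\to\R$ such that
\begin{gather}
f(y)=\sum_{|I|>k}\phi_{|I|}(y_I)+\sum_{|I|=k}f_k(y_I)\quad\text{if $y$ avoids the sets }B_i,\label{eq:ind1}\\
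\sum_{i=1}^mr^i\mu^i(B_i)+\sum_{i>k}r^{2m-i}\|\phi_i\|_2^2\le C\epsilon.\label{eq:ind2}
\end{gather}
For $k=m$ take $f_m=f$ and empty sets. As in the proof of the upper bounds, \eqref{eq:ind1} and \eqref{eq:ind2} imply
\begin{equation}\label{eq:ind3}
\Phi\Big(Q_c(f)-\sum_{|J|=k}c_Jf_k(\xi_J)\Big)\le C\epsilon .
\end{equation}

Suppose that stage $k\ge\max(j,1)$ has been reached. Then $\Phi(D_1\cdots D_kQ_c(f))\le C\epsilon$. Applying $D_1\cdots D_k$ in \eqref{eq:ind3}, we obtain $\Phi(\sum_Jc_J(f_k)^s_J)\le C\epsilon$, where $J$ now runs over the sets with one point in each of $A_1,\dots,A_k$. For these sets, $c_J\ge r^{m-k}/C$. By \eqref{eq:sq}, we may apply Proposition \ref{p:cover} with
\[
\Omega=\X^2,\qquad s=\lceil r/M\rceil,\qquad F=r^{2(m-k)}(f_k^s)^2 .
\]
By Fubini's theorem there is a value $y^*\in\X^k$ of the primed variables at which the sections satisfy the same bound. Put $u(y):=f_k^s(y,y^*)$. We have found sets $B'_I\subset\X^I$ such that $u$ is bounded on $G:=\{y:y_I\notin B'_I\text{ for all }I\}$ and
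\[
\sum_{\emptyset\ne I\subset[k]}r^{|I|}\mu^I(B'_I)+r^{2m-k}\int_Gu^2\,d\mu^k\le C\epsilon .
\]
Let $\phi$ be obtained from $u\ind_G$ by centering in each variable. It is canonical, and $\|\phi\|_2\le\|u\ind_G\|_2$. Both $f_k-u$ and $u\ind_G-\phi$ are sums of functions of fewer than $k$ variables. So $f_k-\phi$ coincides on $G$ with such a sum.

Add each $B'_I$, with all its coordinate permutations, to $B_{|I|}$. If $y\in\X^k$ avoids the enlarged sets, all permutations of $y$ lie in $G$. Averaging over them gives
\[
f_k(y)=\phi_k(y)+\sum_{I\subset[k],\,|I|=k-1}f'(y_I),
\]
where $\phi_k$ is the symmetrization of $\phi$ and $f'$ is measurable and symmetric. Thus \eqref{eq:ind1} and \eqref{eq:ind2} hold at stage $k-1$, with $f_{k-1}=(m-k+1)f'$.

If $j=0$, we end with a constant $\phi_0:=f_0$. By \eqref{eq:ind3}, $1\wedge(c_\emptyset f_0)^2\le C\epsilon<1$. Since $c_\emptyset\ge r^m/C$, we get $r^{2m}\phi_0^2\le C\epsilon$, as required. If $j=2$, we end with a function $f_1$. We add $\{|f_1|>L\}$ to $B_1$, at a cost which tends to $0$ as $L\to\infty$. The Hoeffding decomposition of $(f_1\ind\{|f_1|\le L\})^\oplus$ then supplies $\phi_0$ and $\phi_1$, which do not enter $K_{r,2}$.
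\end{proof}

We apply this to two kinds of arrays. The first is given by the decoupled statistic
\[
T_s(f):=\sum_{i\in[s]^m}f(\xi_{1,i_1},\dots,\xi_{m,i_m}),
\]
with $V=[m]\times[s]$ and rows $A_i=\{i\}\times[s]$. It is $(r,m2^m)$-regular whenever $r\le s\le2r$.

The second comes from the walk. Let $U_k^\circ(f)$ be the part of $U_k(f)$ in which $S_{i_1},\dots,S_{i_m}$ are distinct. Then
\[
U_k^\circ(f)/\nu_n=Q_{c^{(k)}}(f/\gamma_r),\qquad c^{(k)}_I:=\prod_{x\in I}\frac{N_k(x)}{\ell_n},
\]
and these arrays increase with $k$. Fix $T>0$. Let $V$ be the set of sites visited up to time $nT$, and let $w:=N_{\fl{nT}}/\ell_n$. By Proposition \ref{p:walk},
\begin{equation}\label{eq:w}
|V|=O_P(r),\qquad\sum_xw(x)^q=O_P(r)\quad\text{for every integer }q\ge1 .
\end{equation}
So $c^{(\fl{nT})}$ is $(r,M)$-bounded with probability arbitrarily close to $1$ if $M$ is large.

Now let $T=1$, and choose $M_0$ such that the event $\{|V|\le M_0r,\ \sum_xw(x)^2\le M_0r\}$ has probability at least $1/2$. Since $\sum_xw(x)\ge r$, on this event the sites with $w(x)\ge1/(2M_0)$ have total weight at least $r/2$. By Cauchy--Schwarz there are at least $r/(4M_0)$ of them. Hence, for some $M$ and all large $n$,
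\begin{equation}\label{eq:reg}
P\big(c^{(n)}\text{ is $(r_n,M)$-regular}\big)\ge1/2 .
\end{equation}

We now study the linear part. Given $(g_r)$, put $\zeta_r:=g_r/a_r$ and
\[
\Lambda_n(t):=\frac1{\ell_n}\sum_{i\le nt}\zeta_{r_n}(\xi_{S_i}),\qquad \psi_r(u):=r\big(1-Ee^{iu\zeta_r(\xi_1)}\big).
\]
Call $(\zeta_r)$ \emph{tight} if the sums $\sum_{i\le r}\zeta_r(\xi_i)$ are tight. By Proposition \ref{p:two} for kernels of order one, this is equivalent to $\lim_{t\to\infty}\limsup_rK_r(\zeta_r/t)=0$. By the same proposition, it is also equivalent to tightness of $\sum_{i\le mr}\zeta_r(\xi_i)$, and to tightness of $\sum_{i\le r}W_i\zeta_r(\xi_i)$. It implies that $\sup_{t\le T}|\Lambda_n(t)|$ is tight for every $T$.

We recall some classical facts on triangular arrays \cite[Chapter XVII]{Fel}. If $(\zeta_r)$ is tight, then
\begin{equation}\label{eq:tight}
\sup_r\,r\big(E[1\wedge\zeta_r^2]+|E\zeta_r\ind\{|\zeta_r|\le1\}|\big)<\infty,\qquad\lim_{z\to\infty}\limsup_r\,rP(|\zeta_r|>z)=0,
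\end{equation}
and so $|\psi_r(u)|\le C(1+u^2)$. Every subsequence has a further subsequence along which $\psi_r$ converges locally uniformly to some $\psi$. Along it, the sums converge to the infinitely divisible law with characteristic function $e^{-\psi}$. We call $\psi$ a \emph{limit exponent}. Write $Ee^{iuZ}=e^{-\psi_Z(u)}$. By dominated convergence, (L) holds if and only if $(\zeta_r)$ is tight and every limit exponent satisfies
\begin{equation}\label{eq:psi}
E\psi(uW)=b^\beta\psi_Z(u),\qquad u\in\R .
\end{equation}

\begin{prop}\label{p:lin}
\textup{(a)} Let $(\zeta_r)$ be tight, and let $\psi_{r_n}\to\psi$ along a subsequence. Fix $0=t_0<\dots<t_d$ and $u_1,\dots,u_d\in\R$, and put $u(x):=\sum_ju_j(N_{\fl{nt_j}}(x)-N_{\fl{nt_{j-1}}}(x))/\ell_n$. Then, along this subsequence,
\[
E\exp\Big(i\sum_ju_j\big(\Lambda_n(t_j)-\Lambda_n(t_{j-1})\big)\Big)-E\exp\Big(-\frac1r\sum_x\psi(u(x))\Big)\to0 .
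\]
\textup{(b)} If \textup{(L)} holds, then $\Lambda_n\Rightarrow\Delta$ in $(D[0,1],M_1)$.
\end{prop}

\begin{proof}
(a) Given the walk, the first characteristic function is $\prod_x(1-\psi_r(u(x))/r)$. Uniformly in $u\in\R$,
\[
r\big|1-\psi_r(u)/r-e^{-\psi(u)/r}\big|\le|\psi_r(u)-\psi(u)|+|\psi(u)|^2/r\le o(1)(1+u^4).
\]
All factors have modulus at most $1$. So the difference in (a) is at most $o(1)\,r^{-1}E[R_{\fl{nt_d}}+\sum_xu(x)^4]$, which tends to $0$ by Proposition \ref{p:walk}.

(b) We begin with the finite dimensional distributions, and may pass to a subsequence as in (a). For a recurrent walk, $\psi=\psi_Z$ by \eqref{eq:psi}. The second expectation in (a) is then the corresponding characteristic function for a scenery with the law of $Z$, normalized by $\ell_nr_n^{1/\beta}$. For that scenery, convergence of the finite dimensional distributions to those of $\Delta$ is \cite[Theorem 1.1]{KS} if $\alpha>1$ and \cite[Theorem 1]{CGP} if $\alpha=1$.

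For a transient walk we have, almost surely, $R_n/n\to p$ and $n^{-1}\#\{x:N_n(x)=k\}\to P(W=k)$ for $k\ge1$, see \cite{Spi,Pit}. By the first limit, only $o_P(n)$ sites are visited in more than one of the time intervals $(nt_{j-1},nt_j]$. By Cauchy--Schwarz and \eqref{eq:w} with $q=4$, these sites contribute $o_P(n)$ to $\sum_xN_{\fl{nt_d}}(x)^2$. The sites visited more than $L$ times contribute at most $L^{-2}O_P(n)$. Applying the second limit to each interval, we get, in probability,
\[
\frac1n\sum_x\psi(u(x))\to\sum_j(t_j-t_{j-1})E\psi(u_jW)=b^\beta\sum_j(t_j-t_{j-1})\psi_Z(u_j).
\]

For tightness, fix $z>0$ and call a site $x$ \emph{large} if $|\zeta_r(\xi_x)|>z$. Write $\Lambda_n=\Lambda_n'+\Lambda_n''$, where $\Lambda''_n$ collects the large sites. By \eqref{eq:tight}, $E\Lambda'_n(t)$ is $\fl{nt}/n$ times a bounded coefficient. The centered function $\phi:=\zeta_r\ind\{|\zeta_r|\le z\}-E\zeta_r\ind\{|\zeta_r|\le z\}$ satisfies $rE\phi^2\le C(1+z^2)$ and $E\phi^4\le4z^2E\phi^2$. For $0<\delta<1$, inequality \eqref{eq:max} with $k=1$, $q=4$ and Proposition \ref{p:walk} give
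\[
\limsup_nE\max_{l\le\lceil\delta n\rceil}\Big|\frac1{\ell_n}\sum_{i\le l}\phi(\xi_{S_i})\Big|^4\le C(1+z^2)^2\big(\delta^{4-2\rho}+z^2\delta^{4-3\rho}\big).
\]
Let $\omega_\delta$ denote the modulus of continuity on $[0,1]$. The sequence $(\xi_{S_i})$ is stationary, so summing over $\lceil1/\delta\rceil$ blocks yields
\begin{equation}\label{eq:mod}
\lim_{\delta\to0}\limsup_nE\,\omega_\delta(\Lambda'_n)^4\le C(1+z^2)^2z^2\,\ind\{\rho=1\}.
\end{equation}
If $\rho<1$, we let $z\to\infty$. Since $P(\Lambda''_n\not\equiv0)\le CrP(|\zeta_r|>z)$, tightness with continuous limit points follows from \eqref{eq:tight} and \eqref{eq:mod}.

Let $\rho=1$. The probability that two different large sites are visited during one of the intervals $[i\delta n,(i+2)\delta n]$, $0\le i\le1/\delta$, is at most
\[
C\delta^{-1}ER_{\lceil3\delta n\rceil}^2\,P(|\zeta_r|>z)^2\le C_z\delta+o(1).
\]
The probability of visiting a large site during $[0,\delta n]$ or $[n-\delta n,n]$ is also at most $C_z\delta+o(1)$. Outside these events, $\Lambda''_n$ is monotone on every interval of length $\delta$, and constant on $[0,\delta]$ and $[1-\delta,1]$. Then, for $t_1<t_2<t_3\le t_1+\delta$, the distance from $\Lambda_n(t_2)$ to the segment joining $\Lambda_n(t_1)$ and $\Lambda_n(t_3)$ is at most $2\omega_\delta(\Lambda'_n)$. So are the oscillations of $\Lambda_n$ on $[0,\delta]$ and $[1-\delta,1]$. Let $\delta\to0$ and then $z\to0$. By \eqref{eq:mod} these quantities are small in probability. As $\sup_{t\le1}|\Lambda_n(t)|$ is tight, this is the criterion for $M_1$-tightness \cite[Theorem 12.12.3]{Whi}.
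\end{proof}

We will use a consequence of Karamata's theorem \cite[Section 1.5]{BGT}. Let $(z_r)$ be regularly varying of index $\kappa>0$, and let $r^kP(|Y|>z_r)\to0$. Then $P(|Y|>t)=o(\varphi(t))$, where $\varphi$ is regularly varying of index $-k/\kappa$ and $\varphi(z_r)\sim r^{-k}$. Integrating the tail gives
\begin{equation}\label{eq:kar}
\begin{aligned}
r^kE\big[1\wedge|Y/z_r|^s\big]&\to0&&\text{if }s>k/\kappa,\\
r^kE\big[|Y/z_r|\ind\{|Y|>z_r\}\big]&\to0&&\text{if }k/\kappa>1.
\end{aligned}
\end{equation}

\begin{prop}\label{p:rem}
Let $T>0$.

\textup{(a)} If \textup{(D)} holds, then $\max_{k\le nT}|U_k(h)-U_k^\circ(h)|=o_P(\nu_n)$.

\textup{(b)} If \textup{(K)} holds, then $\max_{k\le nT}|U_k^\circ(h-g_r^\oplus)|=o_P(\nu_n)$.

\textup{(c)} If \textup{(D)} and \textup{(K)} hold and $(\zeta_r)$ is tight, then
\[
\sup_{t\le T}\Big|\frac{U_{\fl{nt}}}{\nu_n}-\frac{t^{m-1}}{(m-1)!}\Lambda_n(t)\Big|\to0\quad\text{in probability}.
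\]
\end{prop}

\begin{proof}
Part (b) is Proposition \ref{p:two}(a), applied conditionally on the walk. For any symmetric $f$, with $V$ and $w$ as in \eqref{eq:w},
\begin{equation}\label{eq:diag}
\max_{k\le nT}\frac{|U_k(f)-U_k^\circ(f)|}{\nu_n}\le\sum_\lambda\ \sum_{\substack{x_1,\dots,x_q\in V\\ \text{distinct}}}\frac{|f^\lambda(\xi_{x_1},\dots,\xi_{x_q})|}{\gamma_r}\prod_{i=1}^qw(x_i)^{\lambda_i}.
\end{equation}

Part (a) is trivial if $p=1$. Otherwise, take $f=h$. By (D) and \eqref{eq:w}, all fractions on the right are at most $1$ with probability tending to $1$. The index of $(\gamma_r)$ exceeds $q$, so \eqref{eq:kar} gives $E[1\wedge|h^\lambda|/\gamma_r]=o(r^{-q})$. After truncating the fractions at $1$, the conditional expectation of each inner sum given the walk is therefore $o(r^{-q})O_P(r^q)$. This proves (a).

For (c), take $f=g_r^\oplus$, so that $f/\gamma_r=r^{1-m}\zeta_r^\oplus$. By \eqref{eq:tight}, $\sum_{x\in V}\zeta_r(\xi_x)^2=O_P(1)$. Hence $\sum_xw(x)^j|\zeta_r(\xi_x)|=O_P(r^{1/2})$ for every $j\ge1$. Since $q\le m-1$, the right side of \eqref{eq:diag} is $O_P(r^{-1/2})$. With (a) and (b), this shows that, uniformly in $1\le k\le nT$,
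\[
U_k(h)=U_k(g_r^\oplus)+o_P(\nu_n)=\binom{k-1}{m-1}\ell_na_r\Lambda_n(k/n)+o_P(\nu_n).
\]
The claim follows because $\sup_{t\le T}|\Lambda_n(t)|$ is tight.
\end{proof}

The last proposition explains the exponent $\eta$. If the nonlinear part has limiting tails $o(t^{-\eta})$, then it vanishes in the limit.

\begin{prop}\label{p:scale}
Suppose that $\limsup_rK_{r,2}(h/(t\gamma_r))=o(t^{-\eta})$ as $t\to\infty$. Then there is a sequence $(g_r)$ satisfying \textup{(K)}.
\end{prop}

\begin{proof}
Let $Y_s:=D_1D_2T_s(h)/\gamma_s$. By Proposition \ref{p:two}(b), there is a function $\chi$ decreasing to $0$ such that
\[
\limsup_s\Phi(Y_s/t)\le\chi(t)t^{-\eta},\qquad t\ge1 .
\]
Fix an integer $L\ge1$, and put $s:=\lceil r/L\rceil$ and $z:=L^{2/\eta}=L^{1+1/\beta}$. Then $\gamma_r/\gamma_s\to L^{m-2}z$. Split each row of $T_{Ls}$ into $L$ blocks of length $s$. This gives
\[
D_1D_2T_{Ls}(h)/\gamma_s=\sum_{l\in[L]^m}Y^{(l)},
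\]
where each $Y^{(l)}$ has the law of $Y_s$. For $r\ge L$ we have $r\le Ls\le2r$. So Proposition \ref{p:two}(b) shows, with $C$ independent of $L$, that
\begin{equation}\label{eq:blocks}
\limsup_rK_{r,2}(h/\gamma_r)\le C\limsup_r\Phi\Big(\frac1{L^{m-2}z}\sum_lY^{(l)}\Big).
\end{equation}
For an integer $N\ge1$, split the normalized sum into $\Sigma_1+\Sigma_2+\Sigma_3$, according to whether $|Y^{(l)}|$ lies in $[0,z]$, $(z,2^Nz]$ or $(2^Nz,\infty)$.

Exchanging $\xi$ and $\xi'$ on one block of the first or second row changes the sign of the $Y^{(l)}$ which use this block, and leaves the others unchanged. So for fixed $l_3,\dots,l_m$, the $L^2$ variables $Y^{(l)}\ind\{|Y^{(l)}|\le z\}$ are orthogonal. Therefore
\begin{gather*}
E\Sigma_1^2\le L^2\Phi(Y_s/z),\qquad E|\Sigma_2|\le L^2\sum_{i=0}^{N-1}2^{i+1}\Phi\big(Y_s/(2^iz)\big),\\
P(\Sigma_3\ne0)\le L^m\Phi\big(Y_s/(2^Nz)\big).
\end{gather*}
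Let $r\to\infty$ and then $N\to\infty$. Since $z^\eta=L^2$ and $\eta>1$, the right side of \eqref{eq:blocks} is at most $C\chi(L^{2/\eta})$. As $L$ is arbitrary, $K_{r,2}(h/\gamma_r)\to0$.

Choose representations of $h/\gamma_r$ for which the sum in the definition of $K_{r,2}$ tends to $0$. Then $g_r:=\gamma_r(\phi_1+\phi_0/m)$ satisfies (K).
\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{theo1}]
(iii)$\Rightarrow$(ii). This follows, with the same $Z$, from Propositions \ref{p:lin}(b) and \ref{p:rem}(c), since multiplication by a continuous function is $M_1$-continuous.

(ii)$\Rightarrow$(i). The variable $\Delta_1$ has the law of $AZ$, where $A>0$ is independent of $Z$ and $EA^\beta<\infty$. Indeed, $A$ is constant unless $\alpha>1$. In that case $A^\beta=\int \mathcal L_1(x)^\beta dx\le1+\int \mathcal L_1(x)^2dx$, which has finite mean. Since $\eta<\beta$, we get $E|\Delta_1|^\eta<\infty$, and (i) follows. Moreover,
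\[
\lim_{s\downarrow0}s^{-\beta}\big(1-Ee^{isu\Delta_1}\big)=EA^\beta\,\psi_Z(u).
\]
So the limit of $U_n/\nu_n$ determines the law of $Z$.

(i)$\Rightarrow$(iii). Since $\eta<2$, we have $\Phi(X/t)=o(t^{-\eta})$. In the following four steps the constants do not depend on $t$.

\emph{Step 1: condition \textup{(K)}.} If (D) holds, then $U_n^\circ(h)/\nu_n\Rightarrow X$ by Proposition \ref{p:rem}(a). Apply Proposition \ref{p:two}(b) conditionally on the walk, on the event in \eqref{eq:reg}. As $r_n$ takes all values, we get
\begin{equation}\label{eq:K0}
\limsup_rK_r\big(h/(t\gamma_r)\big)\le C\Phi(X/t).
\end{equation}
The same bound then holds for $K_{r,2}\le K_r$.

If $m=2$, the bound for $K_{r,2}$ does not need (D). Indeed, with $d(y):=h(y,y)$,
\[
U_n(h)-U_n^\circ(h)=\sum_x\binom{N_n(x)}2d(\xi_x)
\]
is annihilated by $D_1D_2$, so Proposition \ref{p:two}(b) gives $K_{r,2}(h/(t\gamma_r))\le C\Phi(U_n/(t\nu_n))$. In both cases Proposition \ref{p:scale} provides a sequence satisfying (K). From now on, $(g_r)$ is any such sequence.

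\emph{Step 2: condition \textup{(D)} for $m=2$.} We may assume $p<1$. By Proposition \ref{p:rem}(b),
\[
U_n=\sum_xF_{N_n(x)}(\xi_x)+o_P(\nu_n),\qquad F_k:=k(n-k)g_r+\binom k2d .
\]
Let $q_k:=P(|F_k(\xi_1)-F_k(\xi_1')|>t\nu_n)$. Subtract the sum with $\xi'$ in place of $\xi$, and apply \eqref{eq:sq} conditionally on the walk. This gives
\[
P\Big(\max_x|F_{N_n(x)}(\xi_x)-F_{N_n(x)}(\xi'_x)|>t\nu_n\Big)\le C\Phi(X/t)+o(1).
\]
For either interval $\mathcal I$ of Proposition \ref{p:walk}(b), the left side is at least
\[
C^{-1}\Big(1-\exp\big(-C^{-1}r\min_{k\in\mathcal I}q_k\big)\Big).
\]
So for each large $t$ there are integers $k\in[\ell_n,2\ell_n]$ and $k'\in[3\ell_n,4\ell_n]$ with $r(q_k+q_{k'})\le C\Phi(X/t)+o(1)$. We eliminate $g_r$ through the identity
\[
\frac{F_{k'}}{k'(n-k')}-\frac{F_k}{k(n-k)}=\frac{(k'-k)(n-1)}{2(n-k)(n-k')}\,d .
\]
For large $n$, the denominators on the left are at least $n\ell_n/2$, and the coefficient of $d$ is at least $\ell_n/(2n)$. Since $\nu_n=\ell_n^2\gamma_r$, it follows that
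\[
P\big(|d(\xi_1)-d(\xi'_1)|>8t\gamma_r\big)\le q_k+q_{k'} .
\]
As $P(|d(\xi_1')|\le t\gamma_r)\to1$, we conclude that $\limsup_rrP(|d(\xi_1)|>9t\gamma_r)=o(t^{-\eta})$.

Now fix $L$ and let $s=\lceil r/L\rceil$, so that $\gamma_r/\gamma_s\to L^{2/\eta}$. Then
\[
\limsup_r\,rP(|d(\xi_1)|>\gamma_r)\le L\limsup_s\,sP\big(|d(\xi_1)|>\tfrac12L^{2/\eta}\gamma_s\big)=o(L^{-1}).
\]
Letting $L\to\infty$ proves (D).

\emph{Step 3: tightness of $(\zeta_r)$.} Now (D) holds in all cases, and hence so does \eqref{eq:K0}. By Proposition \ref{p:two}(a), $T_r(h)/\gamma_r$ is tight and $T_r(h-g_r^\oplus)/\gamma_r\to0$ in probability. The difference $T_r(g_r^\oplus)/\gamma_r$ is a sum of $mr$ independent copies of $\zeta_r(\xi_1)$. So $(\zeta_r)$ is tight.

The sequence $(\nu_n)$ is regularly varying of index $m-1+\theta$, where $\theta:=1-\rho+\rho/\beta$. With $X':=(m-1)!\,X$, assumption (i) and Proposition \ref{p:rem}(c) give
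\begin{equation}\label{eq:marg}
\Lambda_n(t)\Rightarrow t^\theta X'\qquad\text{for every }t>0 .
\end{equation}

\emph{Step 4: condition \textup{(L)}.} Let $\psi$ be a limit exponent, and let $n$ run through a subsequence with $\psi_{r_n}\to\psi$. Let $\tau$ be a standard exponential variable, independent of everything else. Fix $\epsilon>0$ and $v\in\R$, and put
\[
\sigma:=\fl{n\epsilon\tau},\qquad\Theta_n:=\frac1r\sum_x\psi\big(v\epsilon^{\rho-1}N_\sigma(x)/\ell_n\big).
\]
Conditionally on $\tau$, apply Proposition \ref{p:lin}(a) and \eqref{eq:marg} at time $\epsilon\tau$. Since $\operatorname{Re}\psi\ge0$, bounded convergence gives
\begin{equation}\label{eq:lap}
Ee^{-\Theta_n}\to E\exp\big(iv\epsilon^{\rho/\beta}\tau^\theta X'\big).
\end{equation}

The time $\sigma$ is geometric. Hence, given $N_\sigma(x)>0$, the variable $N_\sigma(x)$ is geometric on $\{1,2,\dots\}$ with mean
\[
\hat G_n:=\sum_{i\ge0}e^{-i/(n\epsilon)}P(S_i=0)\sim\kappa\,\epsilon^{1-\rho}\ell_n .
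\]
The asymptotics follow from the Abelian theorem for Laplace transforms, with $\kappa:=\Gamma(2-\rho)\lim_nG_n/\ell_n$. Thus the conditional law of $\epsilon^{\rho-1}N_\sigma(x)/\ell_n$ converges, with all moments, to the law of a variable $H$ with mean $\kappa$. For a recurrent walk $H$ is exponential. For a transient walk it is geometric, and $\kappa=1/p$. From $\hat G_nER_\sigma=E\sigma\sim n\epsilon$ we get $ER_\sigma/r\to\epsilon^\rho/\kappa$. Therefore
\[
E\Theta_n\to\epsilon^\rho\,\bar\psi(v),\qquad\bar\psi(v):=\kappa^{-1}E\psi(vH).
\]

Let $n':=\lceil n\epsilon\rceil$. We have $\sigma\le n'\lceil\tau\rceil$, and $\ell_{jn'}\le j\ell_{n'}$ and $r_{jn'}\le2jr_{n'}$ for all $j\ge1$. So Proposition \ref{p:walk} gives $\|R_\sigma\|_2\le Cr_{n'}$ and $\|\sum_xN_\sigma(x)^2\|_2\le Cn'\ell_{n'}$. Since $\psi(0)=0$ and $|\psi(u)|\le C(1+u^2)$, we obtain
\[
\limsup_n\|\Theta_n\|_2\le C(1+v^2)\epsilon^\rho,
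\]
with $C$ independent of $\epsilon$. In \eqref{eq:lap} we now use $|e^{-z}-1+z|\le|z|^2$ for $\operatorname{Re}z\ge0$, put $s=\epsilon^{\rho/\beta}$, and let $\epsilon\to0$. The result is
\[
\bar\psi(v)=\lim_{s\downarrow0}s^{-\beta}\big(1-E\exp(isv\tau^\theta X')\big).
\]
So $\bar\psi$ is the same for all limit exponents, and $\bar\psi(sv)=s^\beta\bar\psi(v)$ for $s>0$.

For a transient walk, $\bar\psi(v)=E\psi(vW)$. For a recurrent walk and $v>0$,
\[
\bar\psi(\pm v)=\frac1{\kappa^2v}\int_0^\infty\psi(\pm y)e^{-y/(\kappa v)}\,dy .
\]
By uniqueness of Laplace transforms, the linear map $\psi\mapsto\bar\psi$ is then injective on continuous functions of quadratic growth. It also commutes with dilations, so $\psi$ itself is unique and homogeneous of degree $\beta$.

In all cases, $E\psi(\,\cdot\,W)$ does not depend on the limit exponent and is homogeneous of degree $\beta$. It is the exponent of a limit law of $\sum_{i\le r}W_i\zeta_r(\xi_i)$, and this law is therefore strictly $\beta$-stable or concentrated at $0$. Writing it as the law of $bZ$, we obtain \eqref{eq:psi}, and hence (L).

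The last assertions of the theorem follow because $(g_r)$ was any sequence satisfying (K), and because the limit of $U_n/\nu_n$ determines the law of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
Let $f:=h/\gamma_r$. The function $(h-\tilde g_r^\oplus)/\gamma_r$ has the representation
\[
B_1=\X\setminus\X_r,\quad B_2=\{|f|>1\}\cap\X_r^2,\quad\phi_0=\phi_1=0,\quad\phi_2=(\tilde h_r-\tilde g_r^\oplus)/\gamma_r ,
\]
and $\|\phi_2\|_2\le\|\tilde h_r\|_2/\gamma_r$. So (B) implies (K) for $(\tilde g_r)$. By Theorem \ref{theo1}, including its last assertion, it only remains to show that (iii) implies (B).

Let $(g_r)$ satisfy (K) and (L). Choose representations of $(h-g_r^\oplus)/\gamma_r$ for which the sum defining $K_r$ tends to $0$. Denote their sets by $B_1,B_2$, and put $F(y):=\sum_I\phi_{|I|}(y_I)$. Then $r^2\|F\|_2^2\to0$, and $f=F+\zeta_r^\oplus/r$ at all points which avoid these sets. Let $B:=B_1\cup\{|\zeta_r|>r^{1/4}\}$. By \eqref{eq:tight}, $r\mu(B)\to0$ and
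\[
e_r:=r^2\int_{B^c\times B^c}(1\wedge f^2)\,d\mu^2\le r^2\mu^2(B_2)+3r^2\|F\|_2^2+6r^{1/2}E[1\wedge\zeta_r^2]\to0 .
\]
Once $r\mu(B)\le1/2$, every $y\notin\X_r$ satisfies $r\int_{B^c}(1\wedge f(y,\cdot)^2)\,d\mu>1/2$. By Markov's inequality,
\[
r\mu(\X\setminus\X_r)\le r\mu(B)+2e_r\to0 .
\]
Finally, by the definition of $\X_r$,
\[
r^2\int_{\X_r^2}(1\wedge f^2)\,d\mu^2\le e_r+2r\mu(B)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
Take $g_r=h_1$. The only limit exponent is $\psi_Z$, so \eqref{eq:psi} and (L) hold.

Let $2\le k\le m$ and $z_r:=r^{k-1}a_r$. This sequence has index $\kappa=k-1+1/\beta$, and $1<k/\kappa<2$. Write $h_k=\phi'+\phi''$, where $\phi'$ and $\phi''$ are obtained by centering $h_k\ind\{|h_k|\le z_r\}$ and $h_k\ind\{|h_k|>z_r\}$ in each variable. By \eqref{eq:kar}, the decoupled statistics of order $k$ satisfy
\[
ET_r(\phi')^2=r^k\|\phi'\|_2^2=o(z_r^2),\qquad E|T_r(\phi'')|\le r^k\|\phi''\|_1=o(z_r).
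\]
Now $T_r(h-h_1^\oplus)$ is a finite sum of terms distributed as $r^{m-k}T_r(h_k)$ with $k\ge2$, and $r^{m-k}z_r=\gamma_r$. So it is $o_P(\gamma_r)$. Proposition \ref{p:two}(b) gives (K), and Theorem \ref{theo1} applies.
\end{proof}

\begin{proof}[Verification of the examples]
In (a) and (b) take $g_r=Y$, so that (D) and (L) hold with $Z=Y$. By Proposition \ref{p:two}(b), it suffices to show $T_r(h-g_r^\oplus)=o_P(r^{1+1/\beta})$. Note that $1+1/\beta>3/2$.

In (a), this statistic is a sum of two terms distributed as $(\sum_{i\le r}\varepsilon_i)(\sum_{j\le r}G'_j)$. So it is $O_P(r^{3/2})$.

In (b), $E|h|\le4E|Y|$. Also $h_0=h_1=0$, because $P(G>s)=e^{-s}$ and $Y$ is symmetric. The statistic is a sum of two terms distributed as $-\sum_{i\le r}Y_iM(|Y_i|)$, where $M(s):=e^s\#\{j\le r:G'_j>s\}$. The process $M$ is a nonnegative martingale with mean $r$, so $\sup_sM(s)=O_P(r)$. With probability tending to $1$, it vanishes for $s>2\log r$. Given the $G'_j$, the sum is therefore centered with variance $O_P(r^3\log^2r)$, which is enough.

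In (c), $h_0=h_1=0$ and $P(|h_2|>t)\le2t^{-\eta}$. This kernel is treated in \cite[Section 3]{FPW2}. Since $\nu_n=n^{2/\eta}$, \cite[Theorem 3]{FPW2} shows that $U_n/\nu_n$ converges to a nondegenerate $\eta$-stable law. Its tails have exact order $t^{-\eta}$. So (i) fails, and hence so does \eqref{eq:flt}.
\end{proof}

\end{document}
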